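# The Worst-Case Time to Stability in Bottom Responsive Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz and Brandl showed that in a *bottom responsive* hedonic game, arbitrary group deviations lead from the partition into singletons to a *strongly individually stable* partition. For $n$ players, their argument bounds the number of deviations by the number $p(n)$ of integer partitions of $n$. We determine how far this bound can be improved. In the worst case over games and orders of deviations, the process takes
$$\exp\Big(\pi\sqrt{2n/3}-\tfrac12\zeta(3/2)(6n)^{1/4}+O(\log^{11}n)\Big)$$
steps. Up to a quasi-polynomial factor, this is the number of partitions of $n$ into non-squares. If at most $k$ players deviate at a time, the worst case is $\Theta(n^2)$ for $k=3$ and $e^{\Theta(\sqrt n)}$ for every $k\ge4$. The previous bounds were $\Omega(n^2)$ and $O(n^3)$ in the first case, and $n^{\Omega(\log n)}$ and $e^{O(\sqrt n)}$ in the second.

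## 1 Introduction

A proof that stable outcomes exist is particularly useful when it shows that the players can reach one by themselves. Aziz and Brandl [1] gave such a proof for bottom responsive hedonic games, in which players judge a coalition by its worst subcoalition. If the players start alone, then every deviation of the kind excluded by strong individual stability increases the sorted vector of coalition sizes lexicographically. The process therefore stops after fewer than $p(n)$ steps, where $\ln p(n)=\pi\sqrt{2n/3}+O(\log n)$ [11]. This argument uses very little about what a deviation can do, which raises a question: *how much of the lexicographic order can the players actually traverse?*

We show that on a logarithmic scale they can traverse almost all of it, and we identify the loss. The longest sequence of deviations from the singletons has length
$$p(n)\,e^{-(c+o(1))n^{1/4}},\qquad c=\tfrac12\,6^{1/4}\zeta(3/2)=2.044\ldots$$
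Informally, the numbers of coalitions of each size behave like the digits of a counter. Forming a coalition of size $i+1$ can break at most $i+1$ coalitions of size $i$, so the $i$-th digit has about $i$ usable values. We prove that this is the only obstruction, up to a quasi-polynomial factor.

We then limit the number of players who deviate together. Four players already suffice for $e^{\Omega(\sqrt n)}$ steps, whereas with three players the process always ends within $O(n^2)$ steps. These results close two gaps in the work of Bermond et al. [2], as Table 1 shows. All lower bounds concern the worst order of deviations. They hold in the game in which everybody prefers larger coalitions, so symmetry, mutuality and additive separability do not help.

| Deviators per step | Known lower bound | Known upper bound | This paper |
|---|---|---|---|
| at most $1$ or $2$ | $\Omega(n^{3/2})$ | $O(n^{3/2})$ | |
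| at most $3$ | $\Omega(n^2)$ | $O(n^3)$ | $\Theta(n^2)$ |
| at most $k$, for $k\ge4$ | $n^{\Omega(\log n)}$ | $p(n)$ | $e^{\Theta(\sqrt n)}$ |
| any number | $n^{\Omega(\log n)}$ | $p(n)$ | $p(n)e^{-(c+o(1))n^{1/4}}$ |

*Table 1. Longest sequences of deviations from the singletons. The known bounds are those given in [2, 6] for the coloring game described in Section 2.*

**Outline.** Section 2 reviews earlier work, and Section 3 defines the games and deviations. Section 4 reduces the problem to one about coalition sizes. The main results are in Section 5, for deviations by any number of players, and Section 6, for deviations by few players. Section 7 applies them to specific classes of games, and Section 8 concludes.

## 2 Related Work

Bottom responsiveness is due to Suzuki and Sung [15], who called it bottom refuseness. It covers the 'aversion to enemies' games of Dimitrov et al. [5]. Aziz and Brandl [1] proved that it guarantees strong individual stability. They also proved that a strong and mutual version guarantees strong Nash stability in the sense of Karakaya [12].

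The closest quantitative results concern the *coloring game* studied by Kleinberg and Ligett [13] and Escoffier et al. [8]. Here enmity is symmetric, and each player wants a coalition that is as large as possible and contains none of his enemies. In each step, at most $k$ players join one common, possibly empty, coalition. These papers give polynomial bounds for $k\le3$, with a cubic potential for $k=3$. Kleinberg and Ligett also showed that a particular move of four players forces every additive potential to grow exponentially. (They count this as a defection of five players.) This does not by itself produce a long sequence.

Ducoffe et al. [6] and Bermond et al. [2] observed that the worst case arises when there are no enemies. They settled $k\le2$ through the dominance order on integer partitions [4, 10]. They also proved the lower bounds $\Omega(n^2)$ for $k=3$ and $n^{\Omega(\log n)}$ for $k=4$. We know of no better lower bound, even for unrestricted $k$.

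Our construction for $k=4$ uses the move from [13], and it follows [2, 6] in starting from a stock of coalitions of each size. The new ingredient is a schedule with geometric rates, which replaces their recursive cascades. It was suggested by the exponentially long games that occur in chip firing on directed graphs [7]. Our bound for $k=3$ modifies the cubic potential. The counting in Section 5 uses the standard model of random partitions with independent multiplicities [9]. For partitions into non-squares, see [14], and for dynamics in other classes of hedonic games, see [3, 16].

## 3 Hedonic Games & Deviations

**Hedonic games.** A hedonic game consists of a set $N$ of $n$ players and, for each player $u$, a weak order $\succsim_u$ on the coalitions containing $u$. For a partition $P$ of $N$, we write $P(u)$ for the coalition of $u$. Let $Av(u,S)$ be the family of $\succsim_u$-worst sets among the subsets of $S$ that contain $u$. The game is *bottom responsive* if, for every $u$ and all $S,T$ containing $u$:

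1. if $S'\succ_uT'$ for all $S'\in Av(u,S)$ and $T'\in Av(u,T)$, then $S\succ_uT$;
2. if $Av(u,S)\cap Av(u,T)\ne\emptyset$ and $|S|\ge|T|$, then $S\succsim_uT$.

It is *strongly* bottom responsive if, in addition, each $Av(u,S)$ has a single member $av(u,S)$. Such a game is *mutual* if $u\in av(v,S)\Leftrightarrow v\in av(u,S)$ whenever $u,v\in S$.

In the *friendly game* $\Gamma_n$, we have $S\succsim_uT$ if and only if $|S|\ge|T|$. Here $av(u,S)=\{u\}$, and the game is strongly bottom responsive and mutual.

**Deviations.** Let $H\subseteq N$ be non-empty. Let $P,P'$ be partitions such that two players outside $H$ are together in $P'$ exactly when they are together in $P$. The step from $P$ to $P'$ with *deviators* $H$ is

- an *SNS deviation* if $P'(u)\succ_uP(u)$ for all $u\in H$;
- an *SIS deviation* if, in addition, $P'(v)\succsim_vP(v)$ whenever $P'(v)$ meets $H$;
- a *core deviation* if it is an SNS deviation and $H\in P'$.

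Every core deviation is an SIS deviation. A partition is strong Nash stable, strongly individually stable or core stable if it admits no deviation of the respective kind.

Let $L(n)$ be the maximum length of a sequence of SIS deviations from the singletons, over all bottom responsive games with $n$ players. Let $L_k(n)$ be the same maximum when every step has at most $k$ deviators.

**Types.** The *type* of $P$ is the integer partition $\lambda$ formed by its coalition sizes. We write $x_i(\lambda)$ for the number of parts equal to $i$. We say that $\mu$ is *lexicographically larger* than $\lambda$ if $x_m(\mu)>x_m(\lambda)$ at the largest $m$ where the multiplicities differ. Finally, $y_+=\max(y,0)$.

## 4 Relations between Deviations

The first proposition extracts what we need from the existence proofs in [1].

**Proposition 1.** *In a bottom responsive game, every sequence of SIS deviations from the singletons is a sequence of SNS deviations of $\Gamma_n$, with the same deviators. If the game is strongly bottom responsive and mutual, the same holds for every sequence of SNS deviations from the singletons.*

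*Proof.* Call $S$ *safe* for $u$ if $\{u\}\in Av(u,S)$. Subsets of a safe set that contain $u$ are safe. By condition 1, $u$ strictly prefers safe sets to unsafe ones. By condition 2, he strictly prefers one safe set to another only if it is larger. So it suffices to show that all coalitions remain safe for their members.

This holds for the singletons. After an SIS deviation, each player is weakly better off or is in a subset of his old coalition, so safety is preserved.

For an SNS deviation, the only further case is a player $v\notin H$ whose new coalition $T$ meets $H$. Each $u\in T\cap H$ has $av(u,T)=\{u\}$. By mutuality, $av(v,T)\subseteq T\setminus H\subseteq P(v)$. As $P(v)$ is safe for $v$, we get $av(v,T)\succsim_v\{v\}$. Hence $T$ is safe for $v$. ∎

In $\Gamma_n$, a set $T$ can form by a core deviation exactly when all its members are in coalitions smaller than $T$. We call $|T|$ the *level* of the deviation. A deviation of level $m$ increases $x_m$ by one and leaves larger coalitions untouched, so it increases the type lexicographically.

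**Proposition 2.** *In $\Gamma_n$, every SNS deviation can be replaced by a non-empty sequence of core deviations with the same result. Hence $L(n)$ is the maximum length of a sequence of core deviations from the singletons in $\Gamma_n$.*

*Proof.* Let $T_1,\dots,T_s$ be the coalitions of $P'$ that meet $H$, in order of non-increasing size. Form them in this order. Just before $T_j$ forms, a player $u\in T_j$ is in $S=P(u)\setminus(T_1\cup\dots\cup T_{j-1})$.

If $S$ contains a deviator $v$, then $v\in T_l$ for some $l\ge j$, and $|S|\le|P(v)|<|T_l|\le|T_j|$. Otherwise $S\subseteq T_j\setminus H$, and again $|S|<|T_j|$. Thus each step is a core deviation. The players outside $T_1\cup\dots\cup T_s$ are not deviators, so the final partition is $P'$. The last claim follows from Proposition 1. ∎

For few deviators, two operations on types suffice. Parts equal to zero are ignored.

- A *transfer* replaces parts $(a,b)$ with $a\ge b\ge1$ by $(a+1,b-1)$.
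- A *triple move* replaces parts $(i,i,i,i-2)$ with $i\ge2$ by $(i+1,i-1,i-1,i-1)$.

We use the following classical fact [4]. If $\lambda\ne\mu$ have the same sum and $\sum_j(\mu_j-d)_+\ge\sum_j(\lambda_j-d)_+$ for all integers $d\ge0$, that is, if $\mu$ dominates $\lambda$, then $\mu$ arises from $\lambda$ by transfers.

**Proposition 3.** *In $\Gamma_n$, an SNS deviation with at most three deviators changes the type by a triple move or by a non-empty sequence of transfers.*

*Proof.* The type changes by Proposition 2. By the fact above, we may assume that $\sum_{S\in P}(|S|-d)_+$ decreases for some $d$. Call a deviator *high* if his old coalition has size greater than $d$.

Removing all deviators lowers the sum by at most the number of high deviators. Now insert them into their new coalitions. A coalition $T\in P'$ with $j$ deviators raises the sum by $\min(j,(|T|-d)_+)$, and $|T|\ge d+2$ if one of them is high. A net decrease therefore requires three high deviators in one coalition $T$ of size $d+2$, and their removal must lower the sum by three.

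It follows that they come from three different coalitions of size $d+1$. The other $d-1$ members of $T$, if there are any, formed a coalition of $P$. This is a triple move with $i=d+1$. ∎

With at most two deviators, the proof leaves only transfers. Thus the bound $\Theta(n^{3/2})$ of [2, 10] also holds for $L_1(n)$ and $L_2(n)$.

## 5 Deviations by any number of players

Let $\bar p(n)$ be the number of partitions of $n$ into non-squares. Its generating function is
$$F(q)=\prod_{i\ge1}F_i(q),\qquad F_i(q)=\frac{1-q^{i^2}}{1-q^i}=\sum_{x=0}^{i-1}q^{ix}.$$
So, as is known [14], $\bar p(n)$ also counts the partitions of $n$ with $x_i<i$ for all $i$. Put
$$\Lambda(n)=\pi\sqrt{2n/3}-\tfrac12\zeta(3/2)(6n)^{1/4}.$$

**Theorem 1.** *We have*
$$\ln L(n)=\Lambda(n)+O(\log^{11}n)=\ln\bar p(n)+O(\log^{11}n).$$

In particular, $L(n)=p(n)^{1-o(1)}$, so even the constant in the exponent of the lexicographic bound is optimal. We have not tried to minimize the power of the logarithm.

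We first estimate $F$ (Lemma 1) and prove the upper bound (Lemma 2). For the lower bound, we show how deviations can break up coalitions (Lemma 3) and thereby carry out a step of the counter (Lemma 4). We then find a large family of types in which each member can reach every lexicographically larger one (Lemma 5).

### Proof of Theorem 1

Throughout, $n$ is large and $t_0=\pi/\sqrt{6n}$.

**Lemma 1.** *The quantity $tn+\ln F(e^{-t})$ equals $\Lambda(n)+O(\log n)$ at $t=t_0$. It is at least $\Lambda(n)-O(\log n)$, uniformly for $t_0/2\le t\le 3t_0/2$.*

*Proof.* Let $\varphi(y)=-\ln(1-e^{-y})=\sum_{j\ge1}e^{-jy}/j$. Then $\ln F(e^{-t})=\sum_{i\ge1}\varphi(ti)-\sum_{i\ge1}\varphi(ti^2)$. As $\varphi$ decreases, each sum differs from the corresponding integral over $(0,\infty)$ by at most the integral over $(0,1)$, which is $O(\log n)$. Termwise integration gives
$$\ln F(e^{-t})=\frac{\pi^2}{6t}-\frac{\zeta(3/2)}2\sqrt{\frac\pi t}+O(\log n).$$
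For $t=(1+\varepsilon)t_0$ with $|\varepsilon|\le1/2$, it follows that
$$tn+\ln F(e^{-t})=\Lambda(n)+\pi\sqrt{n/6}\,\frac{\varepsilon^2}{1+\varepsilon}+O(|\varepsilon|n^{1/4})+O(\log n).$$
The sum of the two terms involving $\varepsilon$ is bounded below by a constant. ∎

**Lemma 2.** *For every $0<q<1$, we have $L(n)\le\dfrac{n}{1-q}\,F(q)\,q^{-n}$.*

*Proof.* Consider a sequence of core deviations in $\Gamma_n$. For a given step, let $M_i$ and $M_i'$ be the numbers of players in coalitions of size at least $i$ before and after it. For $2\le m\le n$ and $2\le i\le n+1$, put
$$U_m=\sum_{\text{steps of level }m}q^{M'_m},\qquad V_i=\frac n{1-q}+\sum_{m=i}^n mU_m .$$

Fix $i$ with $2\le i\le n$, and follow $q^{M_i}$ along the sequence. Steps of level below $i$ do not change it. A step of level $i$ has $M_i'=M_i+i$, so it lowers $q^{M_i}$ by $(q^{-i}-1)q^{M_i'}$.

A step of level $m>i$ takes players from at most $m$ coalitions. Each of these that falls below size $i$ retains at most $i-1$ players. Hence $M_i\le M_i'+(i-1)m$, and
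$$q^{M_i'}-q^{M_i}\le q^{M_i'}\big(1-q^{(i-1)m}\big)\le q^{M_m'}\cdot\frac mi\big(1-q^{i(i-1)}\big).$$
The last step uses $M_i'\ge M_m'$ and the inequality $1-y^\alpha\le\alpha(1-y)$ for $\alpha\ge1$ and $0\le y\le1$.

Since $q^{M_i}$ stays in $(0,1]$, its total decrease exceeds its total increase by at most one. Therefore
$$(q^{-i}-1)U_i\le1+\frac{1-q^{i(i-1)}}i\sum_{m>i}mU_m\le\frac{1-q^{i(i-1)}}i\,V_{i+1}.$$
This gives
$$V_i=V_{i+1}+iU_i\le\Big(1+\frac{q^i-q^{i^2}}{1-q^i}\Big)V_{i+1}=F_i(q)V_{i+1}.$$
Thus $V_2\le F(q)\,n/(1-q)$. Every step contributes at least $q^n$ to $V_2$, and Proposition 2 completes the proof. ∎

For the lower bound, all deviations are core deviations in $\Gamma_n$. Put
$$h=\lfloor\log_2n\rfloor+1,\qquad D=10h,\qquad B=D^2,\qquad A=2B .$$
The next lemma shows that almost all coalitions can be broken into small pieces, while the maximum size hardly grows.

**Lemma 3.** *Let $1\le s\le n$, and consider any collection of coalitions of the current partition, each of size at most $s$. Deviations among their members can regroup these players into coalitions of size less than $s+D$, of which at most $B$ have size at least $D$.*

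*Proof.* Give a coalition of size $y<s+2D$ the weight
$$f(y)=\Big(\frac y{s+2D-y}\Big)^h .$$
The function $f$ is increasing, and $f(s+D)>2^hf(s)>nf(s)$. The initial total weight is at most $nf(s)$. So all sizes stay below $s+D$ as long as the total weight does not increase.

Suppose that two of the coalitions have sizes $a\ge b\ge D$ with $f(a)\le2f(b)$. Leave $\lceil(b-1)/2\rceil$ players in one and $\lfloor(b-1)/2\rfloor$ in the other, and let the remaining $a+1$ players form a coalition. This is a core deviation. Since $a\ge D$ and $s+2D-a-1\ge D$,
$$\frac{f(a+1)}{f(a)}\le(1+1/D)^{2h}\le e^{1/5}<\frac54 .$$
Also $f(b/2)\le2^{-h}f(b)\le f(b)/4$. Hence the total weight changes by at most
$$f(a+1)-f(a)+2f(b/2)-f(b)\le\tfrac14f(a)-\tfrac12f(b)\le0 .$$

Perform such deviations while possible. The process ends because the type increases lexicographically. At the end, the weights of any two coalitions of size at least $D$ differ by a factor greater than two. They lie between $f(D)$ and $f(s+D)$, whose ratio is $(1+s/D)^{2h}\le2^{2h^2}$. So there are at most $2h^2+1\le B$ such coalitions. ∎

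**Lemma 4.** *Let $\lambda$ and $\mu$ be partitions of the same integer $n'\le n$. Suppose that $\mu$ is lexicographically larger and that all its parts are at least $D$. Let $m$ be the largest size at which the multiplicities differ, and put*
$$E(d)=\sum_{d<i<m}(i-d)\,x_i(\lambda).$$
*Suppose that some integer $\ell$ with $D<\ell<m$ satisfies:*

- *(a) $E(\ell-1)\le m$;*
- *(b) $E(\ell-D)\le B\ell$;*
- *(c) $\mu$ has at least $2B$ parts in $[\ell,m)$.*

*Then $n'$ players grouped with type $\lambda$ can reach type $\mu$ by deviations among themselves.*

*Proof.* Freeze the coalitions of size at least $m$. Call the other coalitions and their members *free*. Let $\nu_1\ge\nu_2\ge\cdots$ be the parts of $\mu$ that remain after deleting the frozen sizes. Then $\nu_1=m$, and $\nu_{2B}\ge\ell$ by (c).

We form coalitions of sizes $\nu_1,\nu_2,\dots$ from free players and freeze each one as it forms. The $\nu_j$ sum to the number of free players, so enough players are always available. Forming a coalition of size $\nu_j$ is a core deviation whenever all free coalitions are smaller than $\nu_j$. We proceed in four phases.

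1. For $j=1,\dots,B$, select the $\nu_j$ members one at a time, always from a free coalition with the most unselected players. For every $d$, each selection lowers the excess $\sum_{S\text{ free}}(|S|-d)_+$ by one unless it is already zero. Initially this excess is $E(d)$. The first deviation is legal because $\nu_1=m$. After it, all free coalitions are smaller than $\ell$ by (a), so the others are legal too. After all $B$ deviations, the free coalitions have size at most $\ell-D$ by (b).

2. Apply Lemma 3 to the free coalitions with $s=\ell-D$. Afterwards they are all smaller than $\ell$, and at most $B$ of them have size at least $D$.

3. For $j=B+1,\dots,2B$, form a coalition of size $\nu_j\ge\ell$ that contains all members of a largest free coalition. Afterwards all free coalitions are smaller than $D$.

4. Form the remaining coalitions in any way. This is legal because every $\nu_j\ge D$. ∎

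**Lemma 5.** *There are an integer $n'$ with $1\le n'\le n$ and a family $\mathcal F$ of partitions of $n'$ such that:*

- *(i) $\ln|\mathcal F|\ge\Lambda(n)-O(h^{11})$;*
- *(ii) any two members, taken in lexicographic order, satisfy the hypotheses of Lemma 4;*
- *(iii) every member has $x_i<i$ for all $i$.*

*Proof.* Put
$$I=\Big\lceil\sqrt{h^9/t_0}\Big\rceil,\qquad J=\Big\lfloor\frac1{t_0}\ln\frac1{t_0h^9}\Big\rfloor .$$
Let $|t/t_0-1|\le h^{-2}$ and $q=e^{-t}$. Uniformly in this range,
$$tI\to0,\qquad tI^2\sim h^9,\qquad tJ=\Theta(h),\qquad q^J\sim th^9. \tag{1}$$

*A random partition.* Choose independent multiplicities $x_i$, with $\Pr(x_i=y)$ proportional to $q^{iy}$ on the following ranges:
$$A\le y<i\quad\text{if }2A\le i\le I,\qquad\qquad y\ge0\quad\text{if }I<i\le J .$$
Set $x_i=0$ for all other $i$, and write $|x|=\sum_iix_i$. Each possible outcome has probability $q^{|x|}/G$, where $G=\prod_iG_i$ is the product of the normalizing constants.

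We compare $G_i$ with $F_i=F_i(q)$.

- For $i<2A$, we have $G_i=1$ and $F_i\le i$.
- For $2A\le i\le I$, the terms of $F_i$ decrease, so $G_i\ge q^{iA}(1-A/i)F_i\ge e^{-tiA-2A/i}F_i$.
- For $I<i\le J$, we have $G_i\ge F_i$.
- For $i>J$, we have $G_i=1$ and $\ln F_i\le2q^i$.

Summing and using (1), we obtain
$$\ln F(q)-\ln G\le O\big(A\log n+tAI^2+q^J/t\big)=O(h^{11}). \tag{2}$$

*The choice of $t$.* The sizes up to $I$ contribute at most $I^3=o(n/h^2)$ to $|x|$. The contribution of the other sizes has mean
$$\sum_{I<i\le J}\frac i{e^{ti}-1}=\frac{\pi^2}{6t^2}+O\Big(\frac It+\frac{Jq^J}t\Big)=n\Big(\frac{t_0}t\Big)^2+o(n/h^2).$$
Its variance is $\sum_{I<i\le J}i^2q^i/(1-q^i)^2\le J/t^2=O(n^{3/2}h)$. By Chebyshev's inequality, $\Pr(|x|\le n)$ tends to $0$ at the lower end of the range of $t$ and to $1$ at the upper end. This probability is continuous in $t$, so we can fix $t$ with
$$\Pr(|x|\le n)=1/2. \tag{3}$$

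*Windows.* For $I\le m\le J$ we have $e^{tm}\le2tm^2/h^9$. Indeed, this holds at both endpoints by (1), and $tm-2\ln m$ is convex in $m$. Put $g_m=\lceil h^3e^{tm}\rceil$. Then
$$D\le g_m\le2h^3e^{tm}\le4tm^2/h^6. \tag{4}$$
By (1) and (4), $g_m=o(m)$ and $tg_m=o(1)$ uniformly in $m$. In particular, $m-2g_m\ge m/2\ge2A$.

Call an outcome $x$ *good* if

- (G1) $ix_i\le2h^2/t$ for all $i$; and
- (G2) for every $m$ with $I<m\le J$, at least $A$ different sizes in $[m-g_m,m)$ occur, and at most $16h^3$ different sizes in $[m-2g_m,m)$ occur.

For real $y\ge0$, we have $\Pr(x_i\ge A+y)\le q^{iy}$ if $i\le I$, and $\Pr(x_i\ge y)\le q^{iy}$ if $i>I$. Since $IA\le h^2/t$, condition (G1) fails with probability at most $Je^{-h^2}$.

A size $i\in[m-2g_m,m)$ occurs with probability $q^i$ if $i>I$, and with probability $1=(1+o(1))q^i$ otherwise. In both cases the probability lies between $q^m$ and $2q^m$. So the first count in (G2) has mean at least $h^3\ge2A$, and the second has mean at most $8h^3$. By the Chernoff bounds, (G2) fails with probability at most $2Je^{-h^3/8}$. Hence $x$ is good with probability $1-o(1/J)$.

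*Proof of (i).* Take independent samples $x$ and $x'$. For $0\le j\le J$, let $x^{(j)}$ agree with $x'$ at sizes up to $j$ and with $x$ at larger sizes. Each $x^{(j)}$ has the distribution of $x$. By (3), with probability at least $1/4-o(1)$ all of them are good and $|x^{(0)}|\le n<|x^{(J)}|$. In that event, (G1) shows that some $j<J$ satisfies
$$|x^{(j)}|\le n<|x^{(j+1)}|\le|x^{(j)}|+2h^2/t .$$
A union bound over $j$ now gives
$$\Pr\big(x\text{ is good and }n-2h^2/t<|x|\le n\big)\ge\frac1{5J}.$$
Each outcome in this event has probability at most $e^{2h^2}q^n/G$. So for some $n'$ with $1\le n'\le n$, the family $\mathcal F$ of good outcomes with $|x|=n'$ satisfies
$$|\mathcal F|\ge\frac{Gq^{-n}e^{-2h^2}}{5Jn}.$$
Together with (2) and Lemma 1, this proves (i).

*Proof of (ii).* Let $\lambda,\mu\in\mathcal F$ with $\mu$ lexicographically larger, and define $m$ and $E$ as in Lemma 4. All parts are at least $2A>D$. Distinct partitions of $n'$ differ in at least two multiplicities, so $2A<m\le J$.

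If $m\le I$, take $\ell=m-1$. Then $E(\ell-1)=x_{m-1}(\lambda)<m$ and $E(\ell-D)\le D^2\ell=B\ell$. Also $x_{m-1}(\mu)\ge A=2B$. So (a), (b) and (c) hold.

If $m>I$, take $\ell=m-g_m$. Then (c) follows from (G2). In $\lambda$, at most $16h^3$ sizes in $[m-2g_m,m)$ occur, each at most $4h^2/(tm)$ times by (G1). Using (4), we get
$$E(\ell-1)\le E(\ell-D)\le E(m-2g_m)\le2g_m\cdot16h^3\cdot\frac{4h^2}{tm}\le\frac{512\,m}h\le m\le B\ell .$$
So (a) and (b) hold as well.

*Proof of (iii).* For $i\le I$ this holds by construction. For $i>I$ it follows from (G1), because $ti^2>2h^2$. ∎

We can now finish the proof of Theorem 1. Starting from the singletons, let $n'$ players form the lexicographically smallest type in $\mathcal F$, while the others stay alone. By Lemmas 4 and 5, these players can then visit all types in $\mathcal F$ in order. Hence $L(n)\ge|\mathcal F|$.

Adding $n-n'$ to one largest part maps $\mathcal F$ injectively into the partitions of $n$ with $x_i<i$ for all $i$. Hence $\bar p(n)\ge|\mathcal F|$ too.

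Conversely, take $q=e^{-t_0}$. Lemmas 1 and 2 and the trivial bound $\bar p(n)\le F(q)q^{-n}$ show that $\ln L(n)$ and $\ln\bar p(n)$ are at most $\Lambda(n)+O(\log n)$. ∎

## 6 Deviations by few players

The sequences in Section 5 require large groups to act together. However, only the constant in the exponent can depend on this.

**Theorem 2.** *We have $L_4(n)=\Omega\big((1+\sqrt2)^{\sqrt{2n/5}}\big)$. This bound is attained in $\Gamma_n$ by steps in which all deviators join one common, possibly empty, coalition. Consequently, $L_k(n)=e^{\Theta(\sqrt n)}$ for every $k\ge4$.*

With three deviators, it is the known lower bound that turns out to be tight.

**Theorem 3.** *In $\Gamma_n$, every sequence of SNS deviations with at most three deviators per step has length at most $8n\lceil\sqrt n\rceil^2$. Consequently, $L_3(n)=\Theta(n^2)$.*

### Proof of Theorem 2

The idea is to run several kinds of moves at rates for which every coalition size is produced as fast as it is consumed. A constant stock of each size then absorbs the rounding errors.

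Let $K$ be the largest integer with $5K(K+1)/2\le n$. Then $K\ge\sqrt{2n/5}-2$, and we may assume $K\ge3$. Using deviations by single players, first build five coalitions of each size $1,\dots,K$. We then use the following moves on sizes:
$$\sigma_1:(1,1)\to(2),\qquad\sigma_2:(2,2)\to(3,1),$$
$$\sigma_i:(i,i,i,i,i-3)\to(i+1,i-1,i-1,i-1,i-1)\quad\text{for }i\ge3 .$$
The first two have one deviator. In $\sigma_i$ with $i\ge3$, one player from each of four coalitions of size $i$ joins a coalition of size $i-3$, which is empty if $i=3$. All these moves are SIS deviations.

If each $\sigma_i$ has been used $c_i$ times, the net changes of the multiplicities are
$$\begin{aligned}
\Delta x_1&=-2c_1+c_2-c_4,\\
\Delta x_2&=c_1-2c_2+4c_3-c_5,\\
\Delta x_j&=c_{j-1}-4c_j+4c_{j+1}-c_{j+3}\qquad(j\ge3).
\end{aligned}\tag{5}$$
Let $\rho=\sqrt2-1$, so that $\rho^2=1-2\rho$ and $\rho^3=5\rho-2$. Define rates $\omega_1=\rho^3$ and $\omega_i=\rho^i$ for $i\ge2$. Substituting $\omega_i$ for $c_i$ in (5) gives
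$$\rho^2(1-2\rho-\rho^2),\qquad\rho^2(5\rho-2-\rho^3),\qquad\rho^{j-1}\big((1-2\rho)^2-\rho^4\big),$$
and all three expressions are zero.

Schedule $\sigma_i$ at the times $1/\omega_i,2/\omega_i,\dots$, up to and including time $\rho^{-K}$. List the moves chronologically, breaking ties arbitrarily. Only moves with $i\le K$ appear, so only sizes up to $K$ are consumed.

For any prefix of the list whose last move has time $\tau$, we have
$$\omega_i\tau-1\le c_i\le\omega_i\tau\qquad\text{for all }i\ge1 .$$
The positive coefficients in each line of (5) sum to at most five. Hence $\Delta x_j\ge-5$ after every prefix, and the multiplicities given by (5) are never negative. No move both consumes and produces the same size. By induction, the coalitions needed for each move are therefore present when it is scheduled.

The move $\sigma_2$ alone occurs $\lfloor(1+\sqrt2)^{K-2}\rfloor$ times. The last claim follows from $L_4(n)\le L_k(n)\le L(n)<p(n)$. ∎

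### Proof of Theorem 3

The sum of the cubes of the sizes increases under transfers and triple moves, but its range has order $n^3$. We shrink the range by allowing sizes to be reduced at a price that depends on the rank of the reduction. The prices ensure that nearly equal sizes receive equal reductions.

Write a type as a vector $\lambda\in\mathbb Z_{\ge0}^n$, padded with zeros. For integers $y$, put $\delta(y)=(y+1)_+^3-y_+^3$. This function is zero for $y\le-1$ and strictly increasing from there on. Let
$$R=\lceil\sqrt n\rceil,\qquad\theta_r=R+3(R-r)_+\quad(r\ge1).$$
Define
$$\Phi(\lambda)=\min_{z\in\mathbb Z^n_{\ge0}}\Big[\sum_{a=1}^n(\lambda_a-z_a)_+^3+\sum_{r=1}^n\delta(\theta_r)\,z_{[r]}\Big],$$
where $z_{[1]}\ge\dots\ge z_{[n]}$ are the entries of $z$ in sorted order. The value does not depend on the order of the entries of $\lambda$. Taking $z=\lambda$ gives
$$0\le\Phi(\lambda)\le\delta(\theta_1)\,n\le48R^2n. \tag{6}$$

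**Lemma 6.** *Let $z$ be a minimizer for $\lambda$, and put $\kappa=\lambda-z$. If $z_a>0$, then $\kappa_a\ge R$. If $z_a>z_b$, then $\kappa_a\ge\kappa_b+2$, and hence $\lambda_a\ge\lambda_b+3$.*

*Proof.* Let $z_a>0$ and $r=|\{l:z_l\ge z_a\}|$. Lowering $z_a$ by one changes the objective by $\delta(\kappa_a)-\delta(\theta_r)$. This is non-negative, so $\kappa_a\ge\theta_r\ge R$. Thus $\lambda_l>R$ whenever $z_l>0$. As $n\le R^2$, fewer than $R$ entries of $z$ are positive. In particular, $r<R$.

Now let $z_b<z_a$ and $r'=1+|\{l:z_l>z_b\}|$, so that $r'\ge r+1$. Raising $z_b$ by one changes the objective by $\delta(\theta_{r'})-\delta(\kappa_b-1)$. This is non-negative too, so
$$\kappa_b-1\le\theta_{r'}\le\theta_r-3\le\kappa_a-3 .\qquad∎$$

Suppose that $\lambda'$ arises from $\lambda$ by a transfer or a triple move. We claim that $\Phi(\lambda)\le\Phi(\lambda')-6$. Let $z$ be a minimizer for $\lambda'$, and put $\kappa=\lambda'-z$. By Lemma 6, $\kappa\ge0$. We use the same $z$ to bound $\Phi(\lambda)$, so only the sum of cubes changes.

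*Case 1: a transfer from entry $b$ to entry $a$.* Then $\lambda'_a\ge\lambda'_b+2$, and Lemma 6 rules out $z_b>z_a$. If $z_a=z_b$, then $\kappa_a\ge\kappa_b+2$ directly. If $z_a>z_b$, the same follows from Lemma 6. Undoing the transfer therefore lowers the sum of cubes by
$$3\kappa_a(\kappa_a-1)-3\kappa_b(\kappa_b+1)\ge6(\kappa_b+1)\ge6 .$$

*Case 2: a triple move.* The four entries of $\lambda'$ involved are positive and differ by at most two. By Lemma 6, $z$ is constant on them, and the corresponding entries of $\kappa$ are $(y+1,y-1,y-1,y-1)$ for some $y\ge2$. Undoing the move lowers the sum of cubes by
$$(y+1)^3+3(y-1)^3-3y^3-(y-2)^3=6 .$$

This proves the claim. By Proposition 3, every deviation increases $\Phi$ by at least six, and (6) gives the bound $8nR^2$. Proposition 1 then yields $L_3(n)=O(n^2)$.

For the matching lower bound, we use [6, Theorem 3]; see also [2]. It states that in the coloring game without enemies, which is $\Gamma_n$, there is a sequence of $\Omega(n^2)$ improving steps from the singletons, in each of which at most three players join one common coalition. These steps are SIS deviations. ∎

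## 7 Convergence for specific classes of games

Our upper bounds apply whenever deviators move to strictly larger coalitions, and our lower bounds need only $\Gamma_n$. The results therefore extend to the second existence theorem for bottom responsive games in [1].

**Corollary 1.** *Theorems 1–3 also hold when $L$ and $L_k$ are defined by SNS deviations from the singletons in strongly bottom responsive, mutual games.*

*Proof.* The upper bounds follow from Propositions 1 and 2 and the bounds for $\Gamma_n$. The lower bounds hold because $\Gamma_n$ belongs to the class and SIS deviations are SNS deviations. ∎

**'Aversion to enemies' games.** In these games, each player values every other player at $1$ or $-n$, and values a coalition by the sum.

**Corollary 2.** *Theorems 1–3 also hold when the maxima defining $L$ and $L_k$ are restricted to 'aversion to enemies' games, or to symmetric ones.*

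*Proof.* These games are bottom responsive [15], and $\Gamma_n$ is the symmetric game in which all values are $1$. ∎

**Coloring games.** Let $L(k,n)$ be the maximum number of steps from the singletons in the coloring game with at most $k$ deviators per step, as in [2, 6].

**Corollary 3.** *We have $L(3,n)=\Theta(n^2)$, and $L(k,n)=e^{\Theta(\sqrt n)}$ for every $k\ge4$. Moreover, $\ln L(n,n)=\Lambda(n)+O(\log^{11}n)$.*

*Proof.* Every step of these dynamics is an SNS deviation of $\Gamma_n$ with the same deviators. Conversely, in all the lower bound constructions there are no enemies, and the deviators of each step join one common, possibly empty, coalition. ∎

## 8 Conclusions

The lexicographic argument of Aziz and Brandl is close to optimal as a bound on running time. Any potential that increases along all core deviations of $\Gamma_n$ must take $p(n)^{1-o(1)}$ different values. The available saving over $p(n)$ is a factor $e^{(c+o(1))n^{1/4}}$. Limiting the number of deviators to any $k\ge4$ changes at most the constant in the exponent, while a limit of three makes the worst case quadratic.

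Three questions remain. First, is $L(n)$ within a polynomial factor of $\bar p(n)$? Second, does $\ln L_k(n)/\sqrt n$ converge for fixed $k\ge4$, and to what limit? For large $n$, our results place it between $0.557$ and $2.566$. Finally, our long sequences depend on a carefully chosen order of deviations. How long does the process take in bottom responsive games when deviations are chosen at random?
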